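# Coefficient Synthesis for Threshold Automata without Indeterminate Fall Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold automaton describes a fault-tolerant distributed algorithm whose processes act when message counts cross certain thresholds. In coefficient synthesis, some coefficients of these thresholds are unknown, and we look for values that keep every process out of an error location. Balasubramanian proved this problem undecidable and proposed two restrictions for further study: multiplicativity, and allowing unknowns only in rise guards. We show that the problem stays undecidable under both restrictions together, even for acyclic sketches with no fall guards over the usual Byzantine environment. For these sketches the bounded problem is $\Sigma_2^p$-complete. Hence the coNP bound stated for it in that work needs an extra hypothesis, unless NP = coNP.

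These lower bounds use unknowns on both sides of the guards. We then consider monotone sketches, in which unknowns occur only on the right-hand sides of rise guards. Here synthesis is coNP-complete even without a bound, but the solution found may be safe only because it blocks the protocol. We determine the cost of doing better. With $m$ environment variables, minimal safe non-negative coefficients have at most $2^m$ times polynomially many bits, and a sketch with three locations needs $2^{m-2}$ bits. Deciding whether some safe choice keeps a second given location coverable is NEXP-complete for non-negative coefficients, with the environment part of the input. For integer coefficients it is undecidable.

## 1. Introduction

Threshold automata [13] model distributed algorithms that must work for every number of processes and every admissible number of faults. Their rules carry guards such as $3x \ge 2n+1$, which compare a message counter $x$ with a linear expression in the environment variables. A guard that bounds a counter from below is a *rise guard*, and one that bounds it from above is a *fall guard*.

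Choosing the coefficients of these guards is delicate, and Lazić, Konnov, Widder and Bloem [14] proposed to automate it. The designer supplies a *sketch*, in which some coefficients are indeterminates, and a tool searches for their values. Balasubramanian [1] showed that this *coefficient synthesis problem* is undecidable, already when the only requirement is that an error location cannot be covered. He also showed that the *bounded* problem, where the values must lie in a given interval, is $\Sigma_2^p$-complete.

The last result of [1] concerns sketches with no indeterminates in fall guards, a class that contains almost all the benchmarks of [14]. It states that bounded synthesis is coNP-complete for this class, because it suffices to try the largest assignment. The paper ends by proposing a further study of this class and of *multiplicative* automata, whose guards remain true when the system is scaled up.

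In this paper we determine how far that positive result extends. Our first result is that synthesis is undecidable for acyclic multiplicative sketches with no fall guards at all, over the fixed resilience condition $n>3t\ge 3f$. The bounded problem remains $\Sigma_2^p$-complete for these sketches. The reason is that a sketch in the sense of [1] may have an indeterminate as the coefficient of a *counter*, and raising this coefficient weakens the guard.

The argument of [1] is correct for *monotone* sketches, where indeterminates occur only on the right-hand sides of rise guards. For these we show that the interval can be dropped, and the problem is still in coNP. However, very high thresholds may be safe only because no process ever passes them. A designer wants thresholds that are as low as safety allows, or at least low enough that some desirable location can be covered. We call the latter problem *non-vacuous synthesis*.

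Our second result is that the minimal safe non-negative assignments of a monotone sketch can be doubly exponential in the number of environment variables, and no larger. From this we derive the complexity of non-vacuous synthesis. The table summarizes the results. Its columns give the range of the indeterminates.

| Problem and class of sketches | Interval | $\mathbb N$ | $\mathbb Z$ |
|---|---|---|---|
| Synthesis, no indeterminate fall guards | $\Sigma_2^p$-complete | undecidable | undecidable |
| Synthesis, monotone | coNP-complete [1] | coNP-complete | coNP-complete |
| Non-vacuous synthesis, monotone | $\Sigma_2^p$-complete | NEXP-complete | undecidable |

All the lower bounds hold for acyclic sketches with no fall guards. All but the NEXP bound also hold for multiplicative sketches over the Byzantine environment. The NEXP bound holds even if each indeterminate occurs only once. It needs an unbounded number of environment variables: for a fixed number, that problem is $\Sigma_2^p$-complete.

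**Related work.** The closest work is [1], whose encoding of reachability we use in our upper bounds. Its undecidability proof has indeterminates in equality guards, and its environment depends on the input. Synthesis is decidable for the "sane" guards of [14] when denominators are bounded. The $\Sigma_2^p$ upper bound for bounded synthesis goes back to [3], and coverability without fall guards is NP-hard by [2].

Monotone sketches resemble the L/U parametric timed automata of [11]. Splitting an unknown into two monotone copies and tying them together, as we do in Section 3.3, is a known device in that setting [4]. Valk and Jantzen [18] give a general criterion for computing the minimal elements of an upward-closed set, but it does not bound their size. The upper bound in Corollary 4.4 can also be derived from the results of Mansutti and Starchak [15] on Presburger arithmetic with one parameter. Our bound on minimal assignments concerns many independent parameters.

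Our examples use Sylvester's sequence [17], whose extremal role for unit fractions [6] and for lattice simplices [20] is classical. Bounding each number by the product of the earlier ones, as in Lemma 4.3, also follows the classical pattern for unit fractions.

**Organization of the paper.** Section 2 contains the definitions, and Section 3 the undecidability results. Section 4 bounds the coefficients of monotone sketches from above and below, and proves NEXP-completeness. Section 5 treats the bounded problems and fixed environments. Section 6 concludes.

## 2. Preliminaries

We follow the definitions of [1]. The set $\mathbb N$ contains $0$, and numbers are written in binary.

### 2.1 Threshold Automata

**Environment.** An environment has three parts:

- variables $p_1,\dots,p_m$ ranging over $\mathbb N$;
- a *resilience condition* $RC$, which is a Boolean combination of linear inequalities in these variables;
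- a linear function $N$, which gives the number of processes for each valuation satisfying $RC$.

The *Byzantine environment* has variables $n,t,f$, the condition $n>3t\wedge t\ge f$, and $N=n-f$.

**Threshold automata.** A threshold automaton has finitely many locations, some of them initial, and finitely many shared variables and rules. A rule has a source location, a target location, a conjunction of guards, and a set of shared variables that it increments by one. A guard has the form
$$b\cdot x\ \bowtie\ a_0+a_1p_1+\dots+a_mp_m,$$
where $x$ is a shared variable, $b$ is a positive integer and the $a_i$ are integers. It is a *rise guard* if $\bowtie$ is $\ge$ or $>$, and a *fall guard* if $\bowtie$ is $\le$ or $<$. An equality counts as one guard of each kind. The automaton is *acyclic* if its graph of locations and rules has no cycle.

**Runs and coverability.** A run fixes a valuation $\mathbf p$ satisfying $RC$. It starts with $N(\mathbf p)$ processes in initial locations and all shared variables equal to $0$. In each step, one process takes a rule whose guards hold and performs its increments. The automaton *covers* a location if some run puts a process there. Coverability is in NP [3], and we have the following encoding.

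**Theorem 2.1** ([1, Section 4.1]). *From an environment and a threshold automaton, one can compute in polynomial time an existential Presburger formula that defines the reachability relation between configurations. A configuration lists the number of processes in each location and the values of the shared and environment variables.*

**Multiplicativity.** Following [3], an automaton with its environment is *multiplicative* if two conditions hold for every integer $c\ge1$. First, $RC(\mathbf p)$ implies $RC(c\mathbf p)$ and $N(c\mathbf p)=cN(\mathbf p)$. Second, the rational solutions of each guard are closed under multiplication by $c$.

### 2.2 Coefficient Synthesis

A *sketch* $\mathsf{TA}$ may have indeterminates in place of any of the coefficients $b,a_0,\dots,a_m$. An indeterminate may occur several times. An *assignment* $\mu$ gives each indeterminate an integer value, which must be positive if it is used as some $b$. We write $\mathsf{TA}[\mu]$ for the resulting automaton, and say that $\mu$ covers a location if $\mathsf{TA}[\mu]$ does. Given a location $bad$, we call $\mu$ *safe* if it does not cover $bad$.

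The *coefficient synthesis problem* is the following.

> *Given:* An environment, a sketch and a location $bad$.
> *Decide:* Whether there is a safe assignment.

The *non-vacuous synthesis problem* is the following.

> *Given:* An environment, a sketch and locations $bad$ and $good$.
> *Decide:* Whether there is a safe assignment that covers $good$.

These are the problems *over $\mathbb Z$*. In the problems *over $\mathbb N$*, the values must be non-negative. In the *bounded* problems, they must lie in an interval given in the input.

A sketch is *monotone* if every occurrence of an indeterminate is on the right-hand side of a rise guard. Fall guards with integer coefficients are allowed. We order assignments componentwise. Since environment variables are non-negative, lowering an assignment can only lower the thresholds. This gives the observation that underlies [1, Section 4.3].

**Proposition 2.2 (Monotonicity).** *If $\mathsf{TA}$ is monotone and $\mu\le\nu$, then every run of $\mathsf{TA}[\nu]$ is a run of $\mathsf{TA}[\mu]$.*

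**Example 2.3.** The proposition does not extend to all sketches without fall guards. Over the Byzantine environment, take a rule from $start$ to $\ell$ that increments $x$, and a rule from $\ell$ to $bad$ with guard $s\cdot x\ge 2n$. Since $x\le n$ and $n\ge1$, the value $s=1$ is safe. The larger value $s=2$ is not, as the valuation $(n,t,f)=(1,0,0)$ shows.

We call a sketch *plain* if it is acyclic, it is over the Byzantine environment, and every guard has the form $b\cdot x\ge a_0+\cdots$ with $a_0$ the integer $0$ or $1$. A plain sketch has no fall guards. It is multiplicative under every assignment, because $ca_0\ge a_0$.

**Remark 2.4.** As in [1], our constructions use a shared variable that no rule increments. We call it $o$. An inequality between environment variables, such as $n\ge s\cdot f$, then abbreviates a rise guard, here $o\ge s\cdot f-n$. An equation with integer coefficients abbreviates two such guards.

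## 3. Undecidability without Fall Guards

Our first result is the following.

**Theorem 3.1.**

1. *Coefficient synthesis, over $\mathbb N$ or over $\mathbb Z$, is undecidable for plain sketches.*
2. *Non-vacuous synthesis over $\mathbb Z$ is undecidable for plain monotone sketches.*

The proof has two steps. We first express the failure of a Diophantine equation by inequalities in $n,t,f$. We then check these inequalities with rise guards.

### 3.1 Systems of Equations

A *system* is a finite set of equations of the forms $u=4$, $u+v=w$ and $uv=w$. A *solution* gives every unknown an integer value of at least $4$ and satisfies all the equations.

Solvability of systems is undecidable, by reduction from Hilbert's tenth problem over $\mathbb N$ [16]. Given a polynomial equation, shift its unknowns by $4$ and multiply it by $4$. Move the negative terms to the other side, and add $4+4$ to both sides. Each side is now a sum of products of $4$ and unknowns. Introduce an unknown for $4$ and for each partial sum and product, using the same unknown for the two complete sides.

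Fix a system $S$. For each unknown and each equation of $S$, we form the *tests* in the following table. A test is a conjunction of inequalities.

| For each | Failure | Test | Witness $(n,t,f)$ |
|---|---|---|---|
| unknown $u$ | $u<4$ | $f\ge1,\quad f\ge t,\quad 3t\ge uf$ | $(4,1,1)$ |
| $u=4$ | $u>4$ | $uf\ge 4t+1$ | $(4,1,1)$ |
| $u+v=w$ | $u+v<w$ | $n\ge uf+vt,\quad wf\ge n+1$ | $(u+v,1,1)$ |
| $u+v=w$ | $u+v>w$ | $uf\ge4t,\quad vf\ge n-4t+1,\quad n\ge wf$ | $(4u+4v-1,u,4)$ |
| $uv=w$ | $uv<w$ | $t\ge uf,\quad n\ge vt,\quad wf\ge n+1$ | $(uv,u,1)$ |
| $uv=w$ | $uv>w$ | $uf\ge t,\quad vt\ge n+1,\quad n\ge wf$ | $(uv-1,u,1)$ |

**Lemma 3.2.** *Integer values for the unknowns form a solution of $S$ if and only if no valuation of the Byzantine environment satisfies a test.*

*Proof.* The first test forces $f=t\ge1$, so it is satisfiable exactly when $u<4$. We may therefore assume that all values are at least $4$. It suffices to show that each remaining test is satisfiable exactly when its failure occurs.

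($\Rightarrow$): Together with $t\ge f$, the five tests imply, in order,
$$uf>4f,\qquad wf>(u+v)f,\qquad (u+v)f>wf,\qquad wf>uvf,\qquad uvf>wf.$$
Each of these forces $f>0$ and hence the listed failure.

($\Leftarrow$): If the failure occurs, substitution shows that the listed witness satisfies the test. The witness satisfies $n>3t$ and $t\ge f$ because all values are at least $4$. ∎

### 3.2 The Reduction

The indeterminates are the unknowns of $S$. An inequality whose indeterminates are all on the right is already a rise guard, by Remark 2.4. Every other inequality in the table has the form
$$s\cdot q\ \ge\ L, \tag{1}$$
where $s$ is an indeterminate, $q\in\{t,f\}$, and $L$ is a linear expression with integer coefficients that does not contain $q$. To check (1), we need a shared variable that is at most $q$.

**First stage: The counters.** The sketch has locations $\ell_0,\ell_1,\ell_2,\ell_3,bad$, of which only $\ell_0$ is initial. Two unguarded rules lead from $\ell_0$ to $\ell_1$. One increments $x_t$ and the other increments $y_t$. In the same way, two rules from $\ell_1$ to $\ell_2$ increment $x_f$ and $y_f$ respectively. One rule leads from $\ell_2$ to $\ell_3$, with guard
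$$y_t\ge n-f-t\quad\wedge\quad y_f\ge n-2f.$$

**Second stage: The tests.** For each test there is a rule from $\ell_3$ to $bad$. Its guards are the inequalities of the test, with (1) replaced by $s\cdot x_q\ge L$. The resulting sketch is plain.

**Lemma 3.3.** *An assignment covers $bad$ if and only if some valuation of the Byzantine environment satisfies a test.*

*Proof.* ($\Rightarrow$): Each process contributes at most one to $x_q+y_q$, so $x_q+y_q\le n-f$. Once a process has entered $\ell_3$, we have $y_q\ge n-f-q$ and thus $x_q\le q$. An indeterminate $s$ that multiplies a counter has a positive value. Hence $s\cdot x_q\ge L$ implies (1), and a rule into $bad$ can be taken only if its test holds.

($\Leftarrow$): The resilience condition gives $f\le t<n-f$. We can therefore move all processes to $\ell_2$ so that $x_q=q$ and $y_q=n-f-q$ for both choices of $q$. One process then moves to $\ell_3$ and takes the rule of the satisfied test. ∎

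**Example 3.4.** Suppose that $S$ contains $uv=w$, and that we assign $u=v=4$ and $w=15$. The witness is $(n,t,f)=(15,4,1)$, so there are $14$ processes. They can set $x_t=4$ and $x_f=1$. The guards $4x_f\ge t$, $4x_t\ge n+1$ and $o\ge15f-n$ then hold, and $bad$ is covered.

### 3.3 Wrapping up

*Proof of Theorem 3.1.* By Lemmas 3.2 and 3.3, the safe assignments are exactly the solutions of $S$. This proves part 1.

For part 2, add an indeterminate $\bar s$ for each unknown $s$. The sketch has locations $start$, $good$ and $bad$, with $start$ initial. Each test gives a rule from $start$ to $bad$, in which (1) is replaced by $o\ge L+\bar s\cdot q$. One rule leads from $start$ to $good$. Its guards are $f\ge1$, $f\ge t$, and $o\ge s\cdot t+\bar s\cdot f$ for every $s$.

This sketch is plain and monotone. An assignment $\mu$ covers $good$ exactly when $\mu(\bar s)\le-\mu(s)$ for all $s$. If $\mu(\bar s)=-\mu(s)$ for all $s$, then the rules into $bad$ check exactly the tests. By Lemma 3.2, such a $\mu$ is safe if and only if it solves $S$.

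So every solution of $S$ gives a safe assignment that covers $good$. Conversely, take a safe assignment $\mu$ that covers $good$, and raise each $\mu(\bar s)$ to $-\mu(s)$. The result is safe by Proposition 2.2, and therefore solves $S$. ∎

## 4. Complexity of Synthesis for Monotone Sketches

The safe assignments of a monotone sketch form an upward-closed set. By a *minimal safe assignment* we mean a minimal element of the set of safe non-negative assignments. We bound these from above, show that the bound is essentially attained, and then use both results to classify non-vacuous synthesis over $\mathbb N$.

### 4.1 Upper Bound for the Coefficients

**Theorem 4.1.** *Given an environment with $m$ variables, a monotone sketch and a location $bad$, one can compute in polynomial time an integer $\Delta$ with the following properties.*

1. *If some assignment is safe, then so is the assignment that gives every indeterminate the value $\Delta+1$.*
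2. *Every value of every minimal safe assignment is at most $\Delta^{2^m}+1$.*

We begin by reducing coverability to integer programs. Let $p_0$ be an extra variable that stands for the constant $1$. Number the *occurrences* of indeterminates in the sketch. Occurrence $j$ is a term $s_j\cdot\pi_j$, where $s_j$ is an indeterminate and $\pi_j\in\{p_0,\dots,p_m\}$. We call $\pi_j$ its *multiplier*. The $s_j$ need not be distinct.

**Lemma 4.2.** *For a monotone sketch and a location $\ell$, there is a family of integer matrices $A$ with $d$ columns and entries of absolute value at most $H$, where $H\ge1$, such that the following holds. The columns are indexed by variables that include $p_0,\dots,p_m$ and one variable $u_j$ for each occurrence $j$. A non-negative assignment $\mu$ covers $\ell$ if and only if, for some $A$ in the family, there is $y\in\mathbb N^d$ with*
$$Ay\ge0,\qquad y(p_0)=1,\qquad y(u_j)\ge\mu(s_j)\,y(\pi_j)\ \text{ for all } j. \tag{2}$$
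*The number $d$ is polynomial in the input size, and $d$ and $H$ can be computed in polynomial time. The family can be listed in exponential time.*

*Proof.* Replace each term $s_j\pi_j$ by a fresh environment variable $u_j$, leaving $RC$ and $N$ unchanged. This gives an ordinary threshold automaton. By Theorem 2.1, the valuations under which it covers $\ell$ are defined by an existential formula $\psi(\mathbf p,\mathbf u)$ of polynomial size.

The assignment $\mu$ covers $\ell$ exactly when $\psi$ has a solution with $u_j=\mu(s_j)\pi_j$ for all $j$. The $u_j$ occur only in rise guards, with coefficient $1$, so $\psi$ remains true when they are decreased. We may therefore replace these equalities by $u_j\ge\mu(s_j)\pi_j$.

Finally, write the quantifier-free part of $\psi$ as a disjunction of systems of non-strict linear inequalities. Treat the constant terms as coefficients of $p_0$. Each system gives one matrix $A$, and $d$ and $H$ can be read off from $\psi$. ∎

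Apply the lemma to $\ell=bad$, and put
$$\Delta=(m+1)(dH)^d.$$
The next lemma says that an unsafe assignment is unsafe because of values that are not too large. All its other values can be raised without making it safe.

**Lemma 4.3.** *Let $\nu$ be a non-negative assignment that covers $bad$. There is a set $B$ of indeterminates such that:*

- (a) *every non-negative assignment that agrees with $\nu$ on $B$ covers $bad$;*
- (b) *$\nu(s)\le\Delta^{2^m}$ for every $s\in B$;*
- (c) *if $B$ is not empty, then $\nu(s)\le\Delta$ for some $s\in B$.*

*Proof.* Fix $A$ and $y$ that satisfy (2) for $\nu$. List the variables among $p_0,\dots,p_m$ that are positive in $y$ as $q_1,\dots,q_r$, so that
$$y(q_1)\ge\dots\ge y(q_r)\qquad\text{and}\qquad q_r=p_0.$$
This is possible because $y(p_0)=1$. Let
$$Z_i=\{p_0,\dots,p_m\}\setminus\{q_1,\dots,q_{i-1}\}.$$
Then $Z_i$ contains $p_0$ and $q_i$, and $y(q)\le y(q_i)$ for all $q\in Z_i$. An occurrence has *level $i$* if its multiplier is $q_i$. An occurrence whose multiplier is zero in $y$ has no level.

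*Step 1: Classifying the occurrences.* We mark the occurrences of level $i$ as *free* or *bounded*, for $i=1,\dots,r$ in turn. Let $K_i$ be the cone of all real vectors $v\ge0$ such that $Av\ge0$ and
$$v(u_j)\ge\nu(s_j)\,v(\pi_j)\quad\text{for every bounded occurrence } j \text{ of level less than } i.$$
Note that $y\in K_i$. An occurrence $j$ of level $i$ is *free* if there is an integer vector $v_j\in K_i$ that vanishes on $Z_i$ and has $v_j(u_j)>0$. Otherwise it is *bounded*. Let $B$ be the set of indeterminates that have a bounded occurrence.

*Step 2: Bounded occurrences have small values.* Let $c_i$ be the maximum of $1$ and the values $\nu(s_j)$ of the bounded occurrences of level $i$. We claim that
$$c_i\le\Delta\,c_1\cdots c_{i-1}. \tag{3}$$

Consider the matrix of the inequalities that define $K_i$, including $v\ge0$. For $h<i$, the entries in the column of $q_h$ have absolute value at most $Hc_h$. All other entries have absolute value at most $H$. So every minor has absolute value at most
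$$M=(dH)^d\,c_1\cdots c_{i-1}.$$
The cone $K_i$ is pointed, so it is generated by its extreme rays. By Cramer's rule, each extreme ray contains a non-zero integer vector with entries at most $M$.

Let $j$ be a bounded occurrence of level $i$, and let $v$ be one of these generators. Since $j$ is not free, either $v(u_j)=0$, or $v(q)\ge1$ for some $q\in Z_i$. In both cases,
$$v(u_j)\le M\sum_{q\in Z_i}v(q).$$
This inequality is linear, so it holds on all of $K_i$. Applying it to $y$ gives
$$\nu(s_j)\,y(q_i)\ \le\ y(u_j)\ \le\ M(m+1)\,y(q_i).$$
Dividing by $y(q_i)>0$ proves (3).

By induction, (3) gives $c_i\le\Delta^{2^{i-1}}$. As $r\le m+1$, this proves (b). If $i$ is the least level with a bounded occurrence, then $c_1=\dots=c_{i-1}=1$, and so $c_i\le\Delta$. This proves (c).

*Step 3: Free occurrences can take any value.* Let $\mu$ be non-negative and agree with $\nu$ on $B$. The vector $y$ satisfies (2) for $\mu$, except perhaps at free occurrences. We repair these for $i=r,r-1,\dots,1$ in turn. For each free occurrence $j$ of level $i$, add a multiple of $v_j$ to the current vector. This increases the entry $u_j$ and leaves the entry $q_i$ unchanged, so a large enough multiple establishes the inequality of $j$.

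Such an addition preserves the following.

- It preserves $Ay\ge0$ and the inequalities of the bounded occurrences of level less than $i$, because $v_j\in K_i$.
- It preserves $y(p_0)=1$, because $p_0\in Z_i$.
- It preserves the inequality of each occurrence whose multiplier is in $Z_i$, because $v_j$ is non-negative and vanishes on $Z_i$. These are the occurrences of level at least $i$ and those with no level.

Only free occurrences of level less than $i$ can be affected, and they are repaired later. At the end we have a solution of (2) for $\mu$, which proves (a). ∎

*Proof of Theorem 4.1.* For part 1, suppose that the constant assignment $\Delta+1$ covers $bad$. By (c), its set $B$ is empty. By (a), every non-negative assignment covers $bad$. By Proposition 2.2, so does every integer assignment.

For part 2, let $\mu$ be a minimal safe assignment, and put $\nu(s)=\min(\mu(s),\Delta^{2^m}+1)$. Suppose that $\nu$ covers $bad$. By (b), $\nu$ and $\mu$ agree on $B$, so by (a), $\mu$ covers $bad$. This is a contradiction. Hence $\nu$ is safe, and $\nu=\mu$ by minimality. ∎

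**Corollary 4.4.** *Coefficient synthesis for monotone sketches, over $\mathbb N$ or over $\mathbb Z$, is coNP-complete.*

*Proof.* By part 1, it suffices to check that one assignment of polynomial size is safe. Hardness holds even without indeterminates [2]; see also Remark 5.2. ∎

### 4.2 Lower Bound for the Coefficients

Sylvester's sequence $2,3,7,43,1807,\dots$ is defined by
$$E_0=1,\qquad e_j=E_{j-1}+1,\qquad E_j=e_jE_{j-1}.$$
Thus $E_j=e_1\cdots e_j$, and $E_j\ge2^{2^{j-1}}$ for $j\ge1$. Since $1/e_j=1/E_{j-1}-1/E_j$, we have
$$\frac1{e_1}+\dots+\frac1{e_j}=1-\frac1{E_j}. \tag{4}$$

**Theorem 4.5.** *For every $k\ge2$ there are two monotone sketches, with environments, of size polynomial in $k$ and with the following properties.*

1. *The first has three locations and $k$ environment variables. One of its minimal safe assignments takes the value $e_k>2^{2^{k-2}}$.*
2. *The second has $2k$ indeterminates. Exactly one integer assignment is safe and covers $good$, and this assignment takes the value $e_k$.*

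*Both sketches are acyclic, have no fall guards, and are multiplicative under every assignment. Each indeterminate occurs exactly once.*

By part 1, the exponent $2^m$ in Theorem 4.1 cannot be replaced by $2^{(1-\varepsilon)m}$ for any $\varepsilon>0$. By part 2, large values cannot always be avoided by choosing a different solution.

*Proof of part 1.* The environment has variables $t_1,\dots,t_k$, with $N=t_1+\dots+t_k$ and resilience condition $N\ge1$. The sketch, with initial location $start$, is
$$start\ \xrightarrow{\ x\texttt{++}\ }\ \ell\ \xrightarrow{\ x\ge s_1t_1\ \wedge\ \cdots\ \wedge\ x\ge s_kt_k\ }\ bad.$$

We claim that positive values $s_1,\dots,s_k$ cover $bad$ exactly when $\sum_j1/s_j\ge1$. If $bad$ is covered, then $t_j\le N/s_j$ for all $j$, and summing gives the inequality. Conversely, suppose that the inequality holds. Put $P=s_1\cdots s_k$ and $t_j=P/s_j$. Then $N\ge P=s_jt_j$, so all the guards hold once every process has moved to $\ell$.

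By (4), the assignment $(e_1,\dots,e_k)$ is safe. Lowering $e_j$ by one increases the sum of the reciprocals by $1/E_j\ge1/E_k$, which makes it at least $1$. Hence the assignment is minimal. ∎

*Proof of part 2.* The environment has variables $n$ and $t_j,g_j,h_j$ for $1\le j\le k$, with $N=n$ and resilience condition $n\ge1$. We abbreviate $n-t_1-\dots-t_j$ by $n_j$, so that $n_0=n$.

The indeterminates are $s_j$ and $s'_j$ for $1\le j\le k$. They all occur in one rule, from the initial location $start$ to a location $\ell$. Its guards are
$$n\ge s_jt_j\quad\text{and}\quad h_j\ge s'_jg_j\qquad(1\le j\le k). \tag{5}$$
The rules leaving $\ell$ are the following.

- A rule $R_0$ leads to $bad$, with guard $0\ge n_k$.
- For $1\le j\le k$, a rule $R_j$ leads to $bad$, with guards $g_j=n_{j-1}$ and $h_j=n$.
- One rule leads to $good$, with guards $g_j=n_j$ and $h_j=n_{j-1}$ for all $j$.

All guards are written as in Remark 2.4, and they have constant term $0$. By (4) and (5), every valuation under which $\ell$ is covered has the following property:
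$$\text{if } s_i=e_i \text{ for all } i\le j,\text{ then } n_j\ge n/E_j. \tag{6}$$

*Existence.* Assign $s_j=s'_j=e_j$ for all $j$. By (6) we have $n_k>0$, so $R_0$ is never taken. Taking $R_j$ would require $n\ge e_jn_{j-1}\ge e_jn/E_{j-1}>n$. Hence the assignment is safe. To cover $good$, take $n=E_k$, $t_j=E_k/e_j$, $g_j=n_j$ and $h_j=n_{j-1}$. Then $n_j=E_k/E_j$, and (5) holds with equality.

*Uniqueness.* Take a safe assignment that covers $good$. Assume inductively that $s_i=s'_i=e_i$ for all $i<j$.

Consider the valuation with $n=E_{j-1}$, with $t_i=n/e_i$ for $i<j$, and with all other variables equal to $0$. It satisfies (5) and has $n_{j-1}=1$. If $s_j\le E_{j-1}$, then changing $t_j$ to $1$ preserves (5) and enables $R_0$. If $s'_j\le E_{j-1}$, then changing $(g_j,h_j)$ to $(1,n)$ instead preserves (5) and enables $R_j$. Safety therefore gives $s_j\ge e_j$ and $s'_j\ge e_j$.

Now take a valuation under which $good$ is covered. By (6) we have $n\le E_{j-1}n_{j-1}$, so $n_{j-1}>0$. Using (5) and the guards of the rule into $good$, we get
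$$n_j\ \ge\ n_{j-1}-\frac{n}{s_j}\ \ge\ n_{j-1}\Bigl(1-\frac{E_{j-1}}{s_j}\Bigr)\ \ge\ \frac{n_{j-1}}{e_j}\ \ge\ \frac{n_{j-1}}{s'_j}\ \ge\ n_j.$$
All these inequalities must be equalities. The third gives $s_j=e_j$, and the fourth gives $s'_j=e_j$. ∎

**Example 4.6.** For $k=4$, the first sketch is safe under $(2,3,7,43)$. Under $(2,3,7,42)$, take $(t_1,\dots,t_4)=(21,14,6,1)$. There are $42$ processes and all four thresholds equal $42$, so $bad$ is covered.

### 4.3 Non-vacuous Synthesis over the Natural Numbers

**Theorem 4.7.** *Non-vacuous synthesis over $\mathbb N$ is NEXP-complete for monotone sketches, with the environment part of the input. It is NEXP-hard even for acyclic sketches with no fall guards in which each indeterminate occurs exactly once.*

*Proof of the upper bound.* If a safe non-negative assignment covers $good$, then so does every minimal safe assignment below it. By Theorem 4.1, we can therefore guess an assignment with exponentially many bits.

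By Lemma 4.2, whether this assignment covers $good$ or $bad$ is determined by exponentially many integer programs. Each has polynomially many variables and exponential length. An integer program with $d$ variables can be solved in time $d^{O(d)}$ times a polynomial in its length [12]. So both checks take deterministic exponential time. ∎

For the lower bound, we reduce from the truth of Presburger sentences
$$\xi\ =\ \exists X_1,\dots,X_r\ \ \forall Y_1,\dots,Y_{r'}\ \ \varphi(\mathbf X,\mathbf Y),$$
where the variables range over $\mathbb N$ and $\varphi$ is a Boolean combination of linear inequalities. This problem is NEXP-hard [8, 9].

We also need a bound on the witnesses. A block of quantifiers can be eliminated in exponential time, which gives a quantifier-free formula with congruences [5, 10]. If such a formula is satisfiable, it has a solution whose bit length is polynomial in the size of the formula [7]. Hence there is a fixed polynomial $Q$ such that every true $\xi$ has a witness $\mathbf X$ with entries at most $2^{2^{Q(|\xi|)}}$. Put $k=Q(|\xi|)+1$, so that these entries are at most $E_k$.

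A monotone guard can only force a variable to be *at least* an indeterminate. To pin down $X_h$, we bound both $X_h$ and $n-X_h$ from below. Sylvester's sequence lets us bound $n$ from above by a doubly exponential number.

**First stage: The environment.** The variables are $n$, $t_1,\dots,t_k$, $\mathbf X$ and $\mathbf Y$. The resilience condition is $n=1+t_1+\dots+t_k$, and $N=n$.

**Second stage: The indeterminates and the sketch.** The indeterminates are $s_1,\dots,s_k$, and $\alpha_h,\beta_h$ for $1\le h\le r$. One rule leads from the initial location to $good$. Its guards are
$$n\ge s_jt_j\quad(1\le j\le k),\qquad X_h\ge\alpha_h,\quad n-X_h\ge\beta_h\quad(1\le h\le r). \tag{7}$$

Next, write $\neg\varphi$ using only conjunctions, disjunctions and non-strict linear inequalities. Turn it into a network of rules from $good$ to $bad$. An inequality becomes a rule, a conjunction becomes a series composition, and a disjunction becomes a parallel composition. A process can cross this network exactly when the valuation satisfies $\neg\varphi$.

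The construction takes polynomial time, and the sketch has the form stated in the theorem. The next lemma completes the proof.

**Lemma 4.8.** *The sentence $\xi$ is true if and only if some safe non-negative assignment covers $good$.*

*Proof.* ($\Rightarrow$): Let $\mathbf X^*$ be a witness with entries at most $E_k$. Assign
$$s_j=e_j,\qquad \alpha_h=X^*_h,\qquad \beta_h=E_k-X^*_h.$$
Take $n=E_k$, $t_j=E_k/e_j$ and $\mathbf X=\mathbf X^*$. This valuation satisfies (7), and by (4) it satisfies the resilience condition. So $good$ is covered.

Now take any valuation that satisfies the resilience condition and (7). By (4),
$$1=n-\sum_jt_j\ \ge\ n/E_k,$$
and so $n\le E_k$. Therefore $X^*_h\le X_h\le n-\beta_h\le X^*_h$ for every $h$. Thus $\mathbf X=\mathbf X^*$, the formula $\varphi$ holds, and no process can reach $bad$.

($\Leftarrow$): Take a valuation under which $good$ is covered, and let $\mathbf X^*$ be its value of $\mathbf X$. Neither (7) nor the resilience condition mentions $\mathbf Y$. If some $\mathbf Y^*$ falsified $\varphi(\mathbf X^*,\mathbf Y^*)$, we could change $\mathbf Y$ to $\mathbf Y^*$ and cover $bad$. Hence $\mathbf X^*$ is a witness for $\xi$. ∎

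## 5. Complexity of the Bounded Problems

**Theorem 5.1.** *The following problems are $\Sigma_2^p$-complete.*

1. *Bounded coefficient synthesis for sketches with no indeterminate fall guards.*
2. *Bounded non-vacuous synthesis for monotone sketches.*
3. *Non-vacuous synthesis over $\mathbb N$ for monotone sketches with at most $m$ environment variables, for any fixed $m\ge1$.*

*The lower bounds hold for plain sketches, provided that $m\ge3$ in part 3.*

*Proof of the upper bounds.* Guess an assignment of polynomial size. For part 3, Theorem 4.1 shows that this suffices, because the minimal safe assignments have polynomial size when $m$ is fixed. Then check coverability with an NP oracle. ∎

*Proof of the lower bounds.* We reduce from the truth of Boolean formulas
$$\exists X_1,\dots,X_r\ \ \forall Y_1,\dots,Y_{r'}\ \ D_1\vee\dots\vee D_k,$$
where each $D_i$ is a conjunction of literals. This problem is $\Sigma_2^p$-hard [19]. As in [1], a process reaches $bad$ by refuting the $D_i$ one after another.

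The sketch is a chain of stages over the Byzantine environment, starting at its only initial location and ending at $bad$. The first stage is a rule that increments $x$. Next, for each $Y_j$ there is a stage of two parallel rules, which increment $v_j$ and $v'_j$ respectively. Finally, for each $D_i$ there is a stage with one parallel rule for each of its literals. The guard of this rule says that the literal is false.

| Literal | $X_h$ | $\neg X_h$ | $Y_j$ | $\neg Y_j$ |
|---|---|---|---|---|
| Guard | $x\ge s_h\cdot n$ | $s_h\cdot x\ge2n$ | $v'_j\ge n$ | $v_j\ge n$ |

The sketch is plain. Take the interval $[1,2]$, and read $s_h=2$ as "$X_h$ is true". We claim that an assignment covers $bad$ exactly when some values of the $Y_j$ make every $D_i$ false.

($\Rightarrow$): Every run has $n\ge1$ and $x\le n$. So the first guard can hold only if $s_h=1$, and the second only if $s_h=2$. Also $v_j+v'_j\le n$, so at most one of $v_j$ and $v'_j$ reaches $n$ during the run. Let $Y_j$ be true exactly when $v_j$ does. If the run covers $bad$, then every $D_i$ has a false literal.

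($\Leftarrow$): Take $(n,t,f)=(1,0,0)$. The single process increments $v_j$ if $Y_j$ is true, and $v'_j$ otherwise. In each $D_i$ it takes the rule of a false literal.

This proves part 1. For parts 2 and 3, replace the guard $s_h\cdot x\ge2n$ by $x\ge s'_h\cdot n$, where $s'_h$ is a new indeterminate. After the first rule, attach a second chain that ends at $good$. Its $h$-th stage has two parallel rules, with guards $x\ge s_h\cdot n$ and $x\ge s'_h\cdot n$. The new sketch is plain and monotone. It covers $good$ exactly when $\min(s_h,s'_h)\le1$ for all $h$.

If the formula is true, take a witness. Set $(s_h,s'_h)=(2,1)$ when $X_h$ is true, and $(1,2)$ otherwise. This assignment covers $good$, and it is safe by the argument for ($\Rightarrow$).

Conversely, take a safe assignment that covers $good$. Let $X_h$ be false if $s_h\le1$. Otherwise let $X_h$ be true, and note that $s'_h\le1$. If some values of the $Y_j$ made every $D_i$ false, the run given for ($\Leftarrow$) would cover $bad$. Hence the formula is true.

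The guards mention no environment variable other than $n$. The proof therefore also works for the environment with the single variable $n$, the condition $n\ge1$ and $N=n$. This gives part 3 for every $m\ge1$. ∎

**Remark 5.2.** With $r=0$, the reduction shows that safety is coNP-hard for plain sketches without indeterminates.

**Remark 5.3.** By part 1, the coNP upper bound of [1, Section 4.3] cannot hold for all sketches with no indeterminate fall guards, unless NP = coNP. It does hold for such sketches if no indeterminate occurs both on a left-hand side and on a right-hand side. Lowering an indeterminate that occurs only on the left of rise guards preserves safety. We may therefore fix each such indeterminate at its least allowed positive value, which leaves a monotone sketch. Corollary 4.4 extends to these sketches in the same way.

## 6. Conclusion

Neither restriction proposed in [1] makes coefficient synthesis decidable, and imposing both over the Byzantine environment does not help. Synthesis against coverability becomes coNP-complete, with or without a bound, once indeterminates are confined to the right-hand sides of rise guards. This does not extend to finding useful thresholds. Minimal safe non-negative coefficients can be doubly exponential, and keeping one location coverable makes the problem NEXP-complete over $\mathbb N$ and undecidable over $\mathbb Z$.

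One case remains open. The sketches of Theorem 4.5 are multiplicative, but those used for NEXP-hardness are not. For monotone sketches that are multiplicative under every assignment, our results place non-vacuous synthesis over $\mathbb N$ between $\Sigma_2^p$ and NEXP. We do not know its exact complexity.
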